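\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\Al}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat G}
\newcommand{\gen}{\mathrm{gen}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A necessary and sufficient condition for the invariance principle
for sequences of random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study independent identically distributed subtrees of a countable rooted
tree, compared by a weighted Hamming distance. Weights and degrees are
arbitrary, provided the random tree has finite expected weight. The empiric mean
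distances satisfy the functional central limit theorem if and only if the
Gaussian process with their covariance exists and has continuous paths. We also
determine the expected uniform error at every sample size, up to universal
constants. For nondegenerate Galton--Watson trees with weights depending on the
generation, the condition becomes explicit. As an application, the bootstrap is
valid whenever the central limit theorem holds.
\end{abstract}

\section{Introduction}
\label{s1}

Samples of rooted trees occur as genealogies of branching populations and as
context trees fitted to texts or to protein sequences. Such a sample can be
summarized by its average distance to each fixed tree. Balding, Ferrari, Fraiman
and Sued (2009) proved an invariance principle for these averages and based on it
a test of Kolmogorov--Smirnov type.

We find the exact condition under which this invariance principle holds, and the
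order of the error in the corresponding law of large numbers.

Our trees are sets of vertices of a countable rooted tree $V$, closed under
taking ancestors. Each vertex has a weight $\phi(v)\ge0$, and the distance $d$
between two trees is the weight of their symmetric difference. Let $T$ be a
random tree with finite expected weight, $p_v=\P(v\in T)$ and
$\sigma_v^2=p_v(1-p_v)$. Let $g(t)=\E d(T,t)$, and let $g_n(t)$ be the average
distance from $t$ to $n$ independent copies of $T$. The process
$W_n=\sqrt n(g_n-g)$ is a random continuous function on the space of trees,
which is compact in the product topology.

Theorem 5.3 of Balding et al (2009) gives the convergence of $W_n$ when each
vertex has at most $m$ children and $\phi(v)=z^{\gen(v)}$ with $z<m^{-3/2}$,
where $\gen(v)$ is the generation of $v$. That paper leaves open the case of
unbounded offspring and the validity of the bootstrap. Flesia and Fraiman (2007)
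and Busch et al (2009) deal with computation and applications. The best
sufficient condition known to us comes from probability in Banach spaces. The
process $W_n$ is a linear image of a normalized sum in $\ell^1(V)$, so the
central limit theorem in that space (Jain, 1977; Ledoux and Talagrand, 1991,
Chapter 10) applies when
\begin{equation}
\label{l1}
\sum_v\phi(v)\sigma_v<\infty .
\end{equation}
Tameling, Sommerfeld and Munk (2019) take the same route for transportation
distances on trees. Condition \eqref{l1} already covers all summable weights, and
so all $z<1/m$; we do not claim this as new. However, \eqref{l1} is not
necessary.

We show in Theorem \ref{main} that $W_n$ converges if and only if the Gaussian
process with the covariance of $d(T,\cdot)$ exists and has continuous paths.
For general empirical processes this obvious requirement has to be supplemented
by a condition on the sample (Gin\'e and Zinn, 1984; Talagrand, 1987). It
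suffices in Banach spaces of cotype 2, but our norm does not have that property.
The result rests on the estimate of Theorem \ref{lln}: for every $n$, and up to
universal constants,
\begin{equation}
\label{two}
\E\sup_t|W_n(t)|\;\asymp\;\E\sup_t|W^{(n)}(t)|
+\sqrt n\sum_{v:\,n\sigma_v^2<1}\phi(v)\sigma_v^2 ,
\end{equation}
where $W^{(n)}$ is the Gaussian process associated with the weights
$\phi(v)\one\{n\sigma_v^2\ge1\}$. The division at $n\sigma_v^2=1$ is familiar for
$\ell^1$ and $L^1$ norms, which can be treated one coordinate at a time; see
Berend and Kontorovich (2013) and Bobkov and Ledoux (2019). In \eqref{two} the
first term depends on the correlations between vertices.

Consider a Galton--Watson tree in which the child labelled $a$ is born with
probability $\rho_a>0$. Assume that there are at least two labels, that some
$\rho_a<1$ and that $\Lambda=\sum_a\sqrt{\rho_a}$ is finite. For the weights
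$\psi_k\Lambda^{-k}$ at distance $k$ from the root, the invariance principle
holds if and only if $\sum_k\exp(-\eps/\psi_k^2)<\infty$ for all $\eps>0$. For
decreasing $\psi_k$ this means $\psi_k\sqrt{\log k}\to0$, whereas \eqref{l1}
asks for $\sum_k\psi_k<\infty$.

The proof uses the Gaussian process to build a random ray in $V$, and compares
the empirical and Gaussian processes along that ray. Several of the tools are
classical. The packing condition and the stopping argument are of the kind used
for Carleson measures and the John--Nirenberg inequality; see Garsia (1973) for
the martingale versions. The control of empirical $L^2$ distances by
symmetrization and the removal of Gaussian multipliers follow Gin\'e and Zinn
(1984) and Ledoux and Talagrand (1991).

Section \ref{s2} describes the space of trees and the random rays.
Section \ref{s3} contains the proof of \eqref{two} and Section \ref{s4} that of
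the invariance principle. Galton--Watson trees are treated in Section \ref{s5}
and the bootstrap in Section \ref{s6}.

\section{A metric space of rooted trees}
\label{s2}

Let $V$ be a finite or countable rooted tree with root $o$; a vertex may have
infinitely many children. Write $u\preceq v$ if $u$ is on the path from $o$ to
$v$, endpoints included, and put $V_v=\{w:w\succeq v\}$. An \emph{antichain} is a
set of pairwise incomparable vertices; the letter $A$ always denotes one. A
\emph{tree} is a set $t\subset V$, possibly empty, such that $u\preceq v\in t$
implies $u\in t$. We identify it with its indicator. The set $\TT$ of trees is a
compact subset of $\{0,1\}^V$ in which the finite trees are dense. The sup norm
of $C(\TT)$ is denoted by $\|\cdot\|$.

Given $\phi:V\to[0,\infty)$, put
\[
\phi(t)=\sum_{v\in t}\phi(v),\qquad d(s,t)=\sum_{v}\phi(v)|s(v)-t(v)| .
\]
If $\phi>0$, then $d$ is a distance on the trees of finite weight. If $\phi$ is
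also summable, then $d$ induces the product topology, as in Balding et al (2009).

\paragraph{Random trees}
Let $T,T_1,T_2,\dots$ be independent random trees with law $\nu$. We assume
throughout that
\begin{equation}
\label{mean}
\E\phi(T)=\sum_v\phi(v)p_v<\infty .
\end{equation}
Then $g(t)=\E d(T,t)$ and $g_n(t)=n^{-1}\sum_{l\le n}d(T_l,t)$ are finite for $t$
of finite weight. Define random elements of $\ell^1(V)$ by
\[
X(v)=\phi(v)(T(v)-p_v),\qquad S_n=n^{-1/2}(X_1+\dots+X_n),
\]
where $X_l$ is built from $T_l$. Define $L:\ell^1(V)\to C(\TT)$ by
\[
Lx(t)=\sum_v x(v)(1-2t(v)).
\]
Since $|T(v)-t(v)|=t(v)+T(v)(1-2t(v))$, the function $W_n:=LS_n$ is the
continuous extension of $\sqrt n(g_n-g)$ to $\TT$. Let $G=(G(v))_{v\in V}$ be a
centered Gaussian family with the covariance of $X$, independent of the sample.

\paragraph{An equivalent norm}
For $x\in\ell^1(V)$ put
\[
x[v]=\sum_{w\succeq v}x(w),\qquad
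N_v(x)=\sup_{A\subset V_v}\sum_{u\in A}|x[u]|,\qquad N=N_o .
\]
Then $N$ is a norm and $N(x)\le\|x\|_1$.

\begin{lemma}
\label{norm}
We have $\frac12N(x)\le\|Lx\|\le3N(x)$. For trees $s\subset s'$,
\begin{equation}
\label{cut}
N(x\one_{V\setminus s})=\sup_{A\cap s=\emptyset}\sum_{v\in A}|x[v]|\le N(x),
\qquad N(x\one_{s'\setminus s})\le 2N(x).
\end{equation}
\end{lemma}

\begin{proof}
The complements of trees are exactly the disjoint unions $\bigcup_{v\in A}V_v$.
If $t$ corresponds to $A$, then $Lx(t)=2\sum_{v\in A}x[v]-x[o]$. Hence
$\|Lx\|\le3N(x)$ and, as $x[o]=Lx(\emptyset)$, also
$|\sum_{v\in A}x[v]|\le\|Lx\|$. Splitting $A$ according to the sign of $x[v]$
gives $N(x)\le2\|Lx\|$. Next, $(x\one_{V\setminus s})[v]$ is the sum of $x[u]$
over the minimal elements $u$ of $V_v\setminus s$. This gives the first part of
\eqref{cut}. For the second, write
$\one_{s'\setminus s}=\one_{V\setminus s}-\one_{V\setminus s'}$.
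\end{proof}

\paragraph{Random rays}
Call $\theta:V\to(0,1]$ a \emph{flow} if $\theta(o)=1$ and the sum of $\theta$
over the children of each vertex $v$ is at most $\theta(v)$. A flow defines a
random ray $\omega=(v_0,v_1,\dots)$. It starts at $o$, moves from $v$ to a child
$w$ with probability $\theta(w)/\theta(v)$, and stops with the remaining
probability. We write $Q$ and $E_Q$ for its law and expectation. The symbols
$\P$ and $\E$ refer to all the other randomness.

We have $Q(v\in\omega)=\theta(v)$, and these events are disjoint when $v$ runs
over an antichain. Therefore, for $D\subset V$ and $\lambda>0$,
\begin{align}
\label{up}
\sup_{A\subset D}\sum_{v\in A}|x[v]|
&\le E_Q\sup_{v\in\omega\cap D}\frac{|x[v]|}{\theta(v)},\\
\label{weak}
\lambda\,Q\Bigl(\sup_{v\in\omega}\frac{|x[v]|}{\theta(v)}>\lambda\Bigr)&\le N(x).
\end{align}
An empty supremum is zero. For \eqref{weak}, use the antichain of minimal
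vertices with $|x[v]|>\lambda\theta(v)$.

\section{Law of large numbers}
\label{s3}

In this section we determine the order of $\E\sup_t|g_n(t)-g(t)|$, which equals
$n^{-1/2}\E\|W_n\|$. The letter $C$ denotes universal positive constants, which
may change from line to line. Let $\gamma,\gamma_l$ be standard normal variables
and $\eps_l$ random signs, independent of each other and of everything else.

Besides the inequalities of Doob, Paley--Zygmund and Efron--Stein, we use the
following facts; see Ledoux and Talagrand (1991) and Boucheron, Lugosi and
Massart (2013).

\begin{itemize}
\item \emph{Symmetrization.} For independent integrable vectors $Z_l$ in a finite
dimensional normed space,
\[
\E\Bigl\|\sum(Z_l-\E Z_l)\Bigr\|\le2\E\Bigl\|\sum\eps_lZ_l\Bigr\|
\le\sqrt{2\pi}\,\E\Bigl\|\sum\gamma_lZ_l\Bigr\| .
\]
If they are centered, then $\E\|\sum\eps_lZ_l\|\le2\E\|\sum Z_l\|$.
\item \emph{Contraction.} If $F$ is $1$-Lipschitz, $F(0)=0$ and $I\subset\R^n$ is
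finite, then
$\E\max_{y\in I}|\sum\eps_lF(y_l)|\le2\E\max_{y\in I}|\sum\eps_ly_l|$.
\item \emph{Sudakov--Fernique.} If $Z,Z'$ are centered Gaussian vectors with
$\E(Z_u-Z_w)^2\le\E(Z'_u-Z'_w)^2$ for all $u,w$, then
$\E\max_u Z_u\le\E\max_u Z'_u$.
\item \emph{Gaussian moments.} A centered Gaussian vector satisfies
$\Var(\max_u|Z_u|)\le\max_u\E Z_u^2$, and hence
\begin{equation}
\label{gm}
\E\max_u Z_u^2\le3\bigl(\E\max_u|Z_u|\bigr)^2 .
\end{equation}
\end{itemize}

In the next four lemmas $V$ is finite and $n$ is fixed. Put
\[
\hG=n^{-1/2}\sum_{l=1}^n\gamma_lX_l,\qquad c(v)=\phi(v)\sigma_v,\qquad
D_i=\{v:4^i\le n\sigma_v^2<4^{i+1}\},\quad i\in\mathbb Z .
\]

\paragraph{The packing condition}
The first lemma uses that $T$ is a tree. It says that, on a single level $D_i$,
the sum in \eqref{l1} is controlled by the norm $N$.

\begin{lemma}
\label{pack}
Let either $U=G$ and $i\in\mathbb Z$, or $U=\hG$ and $i\ge0$. For all $v$,
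\[
\sum_{w\in D_i\cap V_v}c(w)\le15\sup_{A\subset V_v}\sum_{r\in A}\E|U[r]|
\le15\,\E N_v(U).
\]
\end{lemma}

\begin{proof}
Let $r\in D_i$. No descendant of $r$ is present when $r$ is absent, so
\[
\E\bigl(X[r]\,\big|\,T(r)\bigr)=\kappa_r\,\frac{T(r)-p_r}{\sigma_r},\qquad
\kappa_r=\frac{\sigma_r}{p_r}\sum_{w\succeq r}\phi(w)p_w .
\]
By Jensen's inequality, $\E|G[r]|\ge\sqrt{2/\pi}\,\kappa_r$ and
$\E|\hG[r]|\ge\sqrt{2/\pi}\,\kappa_r\E\sqrt Y$, where
$Y=(n\sigma_r^2)^{-1}\sum_l(T_l(r)-p_r)^2$. We have $\E Y=1$ and, if $i\ge0$,
$\E Y^2\le1+(n\sigma_r^2)^{-1}\le2$. H\"older's inequality then gives
$\E\sqrt Y\ge2^{-1/2}$. Thus $\E|U[r]|\ge\kappa_r/\sqrt\pi$ in both cases.

Split $D_i$ into the parts where $p_w\le1/2$ and where $p_w>1/2$. The ratio
$p_w/\sigma_w$ lies in $[\sigma_w,2\sigma_w]$ on the first part and in
$[1/(2\sigma_w),1/\sigma_w]$ on the second. So it varies by a factor of at most
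$4$ on each part $D'$, and
$\kappa_r\ge\frac14\sum_{w\in D'\cap V_r}c(w)$ for $r\in D'$. Sum over the minimal
elements $r$ of $D'\cap V_v$ and over the two parts, and note that
$8\sqrt\pi<15$.
\end{proof}

\paragraph{Comparison along a ray}
The next lemma shows that normalized subtree sums change only a few times along
a typical ray.

\begin{lemma}
\label{mart}
Let $\theta$ be a flow and $x$ a function from $V$ to a Hilbert space with norm
$|\cdot|$. Put $J=2\sum_{u\preceq w}|x(u)|\,|x(w)|/\theta(u)$, the sum being over
pairs. Then
\[
E_Q\max_{v\in\omega}|x[v]|/\theta(v)\le3\sqrt J .
\]
For $\delta>0$, each ray has a partition $\PP$ such that the values
$x[v]/\theta(v)$ on any cell form a set of diameter at most $\delta$, and
$E_Q\log|\PP|\le2\log(2+16J/\delta^2)$.
\end{lemma}

\begin{proof}
Let $\xi_k=x(v_k)/\theta(v_k)$ and $M_k=x[v_k]/\theta(v_k)$, both set to zero
after the ray has stopped. Put $R=\sum_k|\xi_k|$. Two vertices $u\preceq w$ both
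lie on the ray with probability $\theta(w)$, so $E_QR^2\le J$.

Given the first $k$ steps, $M_{k+1}$ has mean $M_k-\xi_k$. Hence
$Z_k=M_k+\sum_{k'<k}\xi_{k'}$ is a martingale, and its final value has norm at
most $R$. Since $|M_k|\le|Z_k|+R$, the first assertion follows from Doob's
inequality.

Cut the ray into intervals, starting a new one whenever $Z_k$ is farther than
$\delta/4$ from its value at the start of the current interval. By orthogonality
of martingale increments, the expected number of intervals is at most
$1+16J/\delta^2$. Divide further according to the integer part of
$(2/\delta)\sum_{k'<k}|\xi_{k'}|$, which takes at most
$1+2R/\delta\le2+R^2/\delta^2$ values. On each cell both $Z_k$ and $Z_k-M_k$ vary
by at most $\delta/2$. Jensen's inequality gives the bound on $E_Q\log|\PP|$.
\end{proof}

In the next two lemmas we assume
\begin{equation}
\label{H}
n\sigma_v^2\ge1\quad\text{whenever }\phi(v)>0 .
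\end{equation}

\begin{lemma}
\label{ray}
Assume \eqref{H}, and let $\theta$ be a flow such that
\begin{equation}
\label{carl}
\sum_{w\in D_i\cap V_v}c(w)\le15\,\theta(v)\qquad(i\ge0,\ v\in V).
\end{equation}
For $U\in\{G,\hG\}$ put $U^*(v)=\max_{u\preceq v}|U[u]|/\theta(u)$ and
$h_U(v)=\E U^*(v)$.
\begin{itemize}
\item[(i)] There is a function $\beta$ of the ray, with $E_Q\beta\le C$, such
that for all $v\in\omega$
\[
h_{\hG}(v)\le C\bigl(h_G(v)+\beta(\omega)\bigr),\qquad
h_G(v)\le C\bigl(h_{\hG}(v)+\beta(\omega)\bigr).
\]
\item[(ii)] If $h_U(v)\ge30$, then $\P\bigl(U^*(v)>h_U(v)/2\bigr)\ge1/24$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard each $X(w)$ as a function on $\TT$. Let $\mu_n$ be the empiric measure of
the sample, and write $\hG(f)=n^{-1/2}\sum_l\gamma_lf(T_l)$ for a function $f$ on
$\TT$. Put $f_u=X[u]/\theta(u)$, so that $\hG(f_u)=\hG[u]/\theta(u)$. For
$j\ge0$ write
\[
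f_u=a^j_u+b^j_u ,
\]
where $a^j_u$ collects the terms with $w\in D_{<j}:=\bigcup_{0\le i<j}D_i$. In
particular $a_u^0=0$. On $D_i$ we have $|X(w)|\le\phi(w)\le\sqrt n\,2^{-i}c(w)$.
So \eqref{H} and \eqref{carl} give
\begin{equation}
\label{bdd}
|b_u^j|\le30\sqrt n\,2^{-j}.
\end{equation}
Add an extra index $\partial$, at which all these functions and
$G[u]/\theta(u)$ are set to zero. Put $\delta_j=2^{-j/4}$.

\emph{Partitions.} For $j\ge1$, fix the sample and the $\gamma_l$ and apply
Lemma \ref{mart} twice: to the real function $x=\hG\one_{D_{<j}}$, and to
$x=X\one_{D_{<j}}$ with values in $L^2(\nu+\mu_n)$. In both cases
$\E|x(w)|^2\le2c(w)^2$, so $\E J\le4(15j)^2$ by Cauchy--Schwarz and \eqref{carl}.
The first application shows that
\[
\alpha_j(\omega):=\E\max_{u\in\omega}|\hG(a_u^j)|\quad\text{satisfies}\quad
E_Q\alpha_j\le90j .
\]
The second gives partitions $\PP_j$ of $\omega\cup\{\partial\}$, depending on the
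ray and the sample and having $\{\partial\}$ as a cell, such that
$E_Q\E\log|\PP_j|\le Cj$ and
\begin{equation}
\label{cell}
\|a_u^j-a_w^j\|_{L^2(\nu+\mu_n)}\le\delta_j
\quad\text{if $u,w$ are in the same cell of }\PP_j .
\end{equation}
Let $\PP_0$ have a single cell and let $\alpha_0=0$. Then \eqref{cell} also holds
for $j=0$. Define
\[
\beta=1+\sum_{j\ge1}\delta_j\bigl(\alpha_j+\E\log|\PP_j|\bigr),
\]
so that $E_Q\beta\le C$.

\emph{Empiric and true distances.} Fix $\omega$ and $v\in\omega$. Put
$I=\{u:u\preceq v\}\cup\{\partial\}$, $h=h_G(v)$ and $\hat h=h_{\hG}(v)$, and let
\[
\Delta_j=\max_{u,w\in I}\Bigl|\int(b_u^j-b_w^j)^2\,d(\mu_n-\nu)\Bigr|,\qquad
\Delta=2+\sum_{j\ge0}\frac{\sqrt{\Delta_j}}{\delta_j}.
\]
By \eqref{bdd}, the square function is $120\sqrt n\,2^{-j}$-Lipschitz on the
range of $b_u^j-b_w^j$. Symmetrization and contraction give
\[
\E\Delta_j\le C2^{-j}\,\E\max_{u\in I}|\hG(b_u^j)|\le C2^{-j}(\hat h+\alpha_j).
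\]
By Cauchy--Schwarz,
\begin{equation}
\label{Delta}
\E\Delta^2\le8+C\sum_{j\ge0}2^{3j/4}\,\E\Delta_j\le C(\hat h+\beta).
\end{equation}
Let $e(u,w)$ and $\hat e(u,w)$ be the norms of $f_u-f_w$ in $L^2(\nu)$ and in
$L^2(\mu_n)$. If $u,w\in I$ share a cell of $\PP_j$, then by \eqref{cell}
\begin{equation}
\label{close}
|\hat e(u,w)-e(u,w)|\le2\delta_j+\sqrt{\Delta_j}\le\Delta\,\delta_j .
\end{equation}

\emph{Gaussian comparison.} Condition on the sample, and write $\E'$ for the
conditional expectation. Take new independent standard normal variables
$\gamma_{j,P}$, for $j\ge1$ and $P\in\PP_j$. Put
$\Gamma_u=\sum_{j\ge1}\delta_{j-1}\gamma_{j,\PP_j(u)}$, where $\PP_j(u)$ is the
cell containing $u$. Then
\[
\E'\max_{u\in I}\Gamma_u\le\Xi:=\sum_{j\ge1}\delta_{j-1}\sqrt{2\log|\PP_j|},
\qquad \E\,\Xi^2\le C\beta .
\]
If $\PP_j$ is the first partition separating $u$ and $w$, then
$\E'(\Gamma_u-\Gamma_w)^2\ge2\delta_{j-1}^2$ and \eqref{close} holds with $j-1$.
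If no partition separates them, then $\hat e(u,w)=e(u,w)$. In either case
\[
\hat e(u,w)^2\le2e(u,w)^2+\Delta^2\,\E'(\Gamma_u-\Gamma_w)^2,
\]
and the same holds with $e$ and $\hat e$ interchanged.

Apply Sudakov--Fernique to $\hG(f_u)$ and
$\sqrt2\,G[u]/\theta(u)+\Delta\Gamma_u$, and then with the roles of $G$ and $\hG$
interchanged. For a symmetric process that vanishes at $\partial$, the expected
maximum of the absolute value is at most twice the expected maximum. Averaging
over the sample, we obtain
\[
\hat h\le2\sqrt2\,h+2\E(\Delta\Xi),\qquad h\le2\sqrt2\,\hat h+2\E(\Delta\Xi).
\]
By \eqref{Delta},
$2\E(\Delta\Xi)\le C\sqrt{(\hat h+\beta)\beta}\le\hat h/2+C\beta$. This proves
(i).

\emph{Proof of (ii).} By the Paley--Zygmund inequality it suffices to show that
$\E U^*(v)^2\le6h_U(v)^2$. For $U=G$ this follows from \eqref{gm}. For $U=\hG$
let $\Psi=\E'\hG^*(v)$, and let $\Psi_l$ be the same quantity with $\gamma_l$
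replaced by zero. Jensen's inequality and \eqref{bdd} with $j=0$ give
$0\le\Psi-\Psi_l\le30$. The triangle inequality gives
$\sum_l\Psi_l\ge(n-1)\Psi$. Since $\Psi_l$ does not depend on $T_l$, the
Efron--Stein inequality yields
\[
\Var\Psi\le\sum_l\E(\Psi-\Psi_l)^2\le30\,\hat h\le\hat h^2 .
\]
By \eqref{gm}, $\E\hG^*(v)^2\le3\E\Psi^2\le6\hat h^2$.
\end{proof}

\begin{lemma}
\label{comp}
Under \eqref{H}, $\;C^{-1}\E N(G)\le\E N(\hG)\le C\,\E N(G)$.
\end{lemma}

\begin{proof}
Let $U,U'$ be $G,\hG$ in either order. We show by induction on $|V|$ that
$\E N(U')\le2C_1\E N(U)$, where $C_1$ is the universal constant in \eqref{good}
below.

We may assume $\phi\not\equiv0$ and delete every $V_v$ on which $\phi$ vanishes.
Then $\E N_v(U)>0$ for all $v$, by \eqref{H}. Multiply $\phi$ by a constant so
that $\E N(U)=1$, and put
\[
\theta(v)=\E N_v(U).
\]
A union of antichains lying above distinct children of $v$ is an antichain, so
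$\theta$ is a flow. It satisfies \eqref{carl} by Lemma \ref{pack}.

The set $s=\{v:h_U(v)\le96\}$ is a tree, and it contains $o$ because
$h_U(o)\le1$. Let $B$ be the set of minimal vertices outside $s$. By
Lemma \ref{ray}(ii) and \eqref{weak},
\[
\frac1{24}\sum_{v\in B}\theta(v)
\le\E\,Q\Bigl(\max_{v\in\omega}\frac{|U[v]|}{\theta(v)}>48\Bigr)\le\frac1{48}.
\]
Thus $\sum_{v\in B}\theta(v)\le1/2$. By \eqref{up} and Lemma \ref{ray}(i), applied
at the last vertex of $\omega\cap s$,
\begin{equation}
\label{good}
\E\sup_{A\subset s}\sum_{v\in A}|U'[v]|\le C(96+E_Q\beta)\le C_1 .
\end{equation}
For $v\in B$ the set $T\cap V_v$ is a random tree in the smaller rooted tree
$V_v$, so the induction hypothesis applies to it. (If $|V|=1$, then $B$ is
empty.) Hence
\[
\E N(U')\le C_1+\sum_{v\in B}\E N_v(U')\le C_1+2C_1\sum_{v\in B}\theta(v)\le2C_1 .
\qedhere
\]
\end{proof}

We now return to general $V$ and drop \eqref{H}. Define
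\[
G^{(n)}(v)=G(v)\one\{n\sigma_v^2\ge1\},\qquad
r_n=\sqrt n\sum_{v:\,n\sigma_v^2<1}\phi(v)\sigma_v^2 .
\]
Both $\E\|G^{(n)}\|_1$ and $r_n$ are at most $\sqrt n\,\E\phi(T)$. The process in
\eqref{two} is $W^{(n)}=LG^{(n)}$.

\begin{thm}
\label{lln}
There is a universal constant $C$ such that, for every countable rooted tree $V$,
every $\phi\ge0$, every random tree with $\E\phi(T)<\infty$ and every $n\ge1$,
\begin{equation}
\label{twosided}
C^{-1}\bigl(\E N(G^{(n)})+r_n\bigr)\le\E\|W_n\|\le C\bigl(\E N(G^{(n)})+r_n\bigr).
\end{equation}
Moreover, with the supremum taken over finite trees $s$,
\begin{equation}
\label{dom}
\E\|W_n\|\le C\sup_s\E N(G\one_s).
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{norm} we may replace $\|W_n\|$ by $N(S_n)$. We may also assume that
$V$ is finite. Indeed, restrict everything to finite trees increasing to $V$.
Then $r_n$ converges monotonically, while $\E N(S_n)$ and $\E N(G^{(n)})$
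converge because $S_n$ and $G^{(n)}$ have integrable $\ell^1$ norms.

Let $D=\{v:n\sigma_v^2\ge1\}$. This set is defined by requiring $p_v$ to lie in
an interval, and $p_v$ is nonincreasing along rays. So $D$ is the difference of
two nested trees, and $N(x\one_D)\le2N(x)$ by \eqref{cut}.

\emph{Upper bounds.} Since $\E|X(v)|=2\phi(v)\sigma_v^2$, we have
$\E\|S_n\one_{V\setminus D}\|_1\le2r_n$. The weights $\phi\one_D$ satisfy
\eqref{H}, so symmetrization and Lemma \ref{comp} give
$\E N(S_n\one_D)\le C\E N(G^{(n)})$. This proves the upper bound in
\eqref{twosided}. By Lemma \ref{pack},
\begin{equation}
\label{rn}
r_n\le\sum_{i<0}2^{i+1}\sum_{v\in D_i}c(v)\le30\sup_A\sum_{v\in A}\E|G[v]|
\le30\,\E N(G).
\end{equation}
Also $N(G^{(n)})\le2N(G)$. So there is a universal $C_2$ such that, for all
weights,
\begin{equation}
\label{all}
\E N(S_k)\le C_2\,\E N(G)\qquad(k\ge1).
\end{equation}
This proves \eqref{dom}.

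\emph{Lower bound by the Gaussian term.} Writing
$|\gamma_l|=\int_0^\infty\one\{|\gamma_l|>y\}\,dy$, we get
\[
\E N(\hG\one_D)\le\int_0^\infty
\E N\Bigl(n^{-1/2}\sum_l\eps_l\one\{|\gamma_l|>y\}X_l\one_D\Bigr)\,dy .
\]
By Jensen's inequality and symmetrization, the integrand is at most
$2\E N(S_n\one_D)\le4\E N(S_n)$. It is also at most
$2C_2\P(|\gamma|>y)^{1/2}\,\E N(G^{(n)})$. To see this, condition on the
$\gamma_l$, remove the signs, and apply \eqref{all} to the weights $\phi\one_D$,
with $k$ the number of indices for which $|\gamma_l|>y$. By Lemma \ref{comp},
for every $\lambda>0$,
\[
C^{-1}\E N(G^{(n)})\le4\lambda\,\E N(S_n)
+2C_2\,\E N(G^{(n)})\int_\lambda^\infty\P(|\gamma|>y)^{1/2}dy .
\]
A large universal $\lambda$ gives $\E N(G^{(n)})\le C\E N(S_n)$.

\emph{Lower bound by $r_n$.} Consider the trees $t_1=\bigcap_{l\le n}T_l$ and
$t_2=\bigcup_{l\le n}T_l$. By \eqref{cut},
\[
3N(S_n)\ge\sum_{v\in t_1}S_n(v)-\sum_{v\notin t_2}S_n(v)
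=\sqrt n\sum_{v\in t_1}\phi(v)(1-p_v)+\sqrt n\sum_{v\notin t_2}\phi(v)p_v .
\]
The right side has mean
$\sqrt n\sum_v\phi(v)\sigma_v^2\bigl(p_v^{n-1}+(1-p_v)^{n-1}\bigr)$. If
$n\sigma_v^2<1$, then $y=\min(p_v,1-p_v)$ is at most $\min(1/2,2/n)$, so
$(1-y)^{n-1}\ge4^{-yn}\ge1/16$. Hence $r_n\le48\,\E N(S_n)$.
\end{proof}

\section{Invariance principle}
\label{s4}

The constant in \eqref{dom} does not depend on the weights. We can therefore
apply that bound to the part of $W_n$ coming from outside a finite tree, and
this gives our main result.

\begin{thm}
\label{main}
Let $V$ be a countable rooted tree, $\phi\ge0$, and $T,T_1,T_2,\dots$ i.i.d.\
random trees with $\E\phi(T)<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $W_n=\sqrt n(g_n-g)$ converges weakly in $C(\TT)$.
\item[(b)] $\E\phi(T)^2<\infty$, and there is a centered Gaussian process $W$ with
continuous paths on $\TT$ such that $\E W(t)W(t')=\Cov(d(T,t),d(T,t'))$ for all
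finite trees $t,t'$.
\item[(c)] $\inf_s\sup_{s'\supset s}\E N(G\one_{s'\setminus s})=0$, where $s$ and
$s'$ run over finite trees.
\end{itemize}
In this case the limit is $W$, and $\sup_n\E\|W_n\|\le C\,\E\|W\|$ with a
universal constant $C$.
\end{thm}

\begin{proof}
Assume (a). Then $W_n(\emptyset)=n^{-1/2}\sum_l(\phi(T_l)-\E\phi(T))$ converges in
law, so $\E\phi(T)^2<\infty$ by the converse of the real central limit theorem.
The multivariate central limit theorem identifies the law of the limit on the
finite trees, which are dense. This gives (b).

Assume (b). For a finite tree $s$ and $f\in C(\TT)$ put
\[
\Pi_sf(t)=f(t\cap s)-\tfrac12\bigl(f(\emptyset)+f(s)\bigr).
\]
A direct computation gives $\Pi_sLx=L(x\one_s)$. Since $\Pi_s$ only uses values at
finite trees, the centered Gaussian families $(\Pi_sW)_s$ and $(L(G\one_s))_s$
have the same covariance, and so the same law.

Let $s_k$ be finite trees increasing to $V$. The variance of
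$W(\emptyset)+W(s_k)$ is $4\Var\phi(T\setminus s_k)$, which tends to zero. Hence
$W(\emptyset)+W(V)=0$ a.s. Uniform continuity of $W$ now gives
\[
\sup_{s\supset s_k}\|\Pi_sW-W\|\to0\quad\text{a.s.}
\]
This supremum is at most $3\|W\|$, which is integrable by Fernique's theorem, so
its mean also tends to zero. By Lemma \ref{norm},
$\E N(G\one_{s'\setminus s_k})\le2\E\|\Pi_{s'}W-\Pi_{s_k}W\|$, and (c) follows.
In the same way $\E N(G\one_s)\le2\E\|\Pi_sW\|\le4\E\|W\|$. With \eqref{dom}, this
proves the bound on $\E\|W_n\|$.

Assume (c), and let $\eps>0$. By \eqref{dom} for the weights
$\phi\one_{V\setminus s}$, there is a finite tree $s$ with
\[
\sup_n\E\|W_n-L(S_n\one_s)\|\le\eps .
\]
The sequence $L(S_n\one_s)$ converges weakly by the multivariate central limit
theorem. As $\eps$ is arbitrary, the laws of $W_n$ form a Cauchy sequence in the
bounded Lipschitz metric. This metric is complete because $C(\TT)$ is a separable
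Banach space, and (a) follows.
\end{proof}

Since $N\le\|\cdot\|_1$, condition \eqref{l1} implies (c). Thus Theorem
\ref{main} contains the criterion \eqref{l1}, and with it Theorem 5.3 of Balding
et al (2009).

\section{Examples}
\label{s5}

\paragraph{Galton--Watson trees}
Let $V$ be the set of finite words in a finite or countable alphabet $\Al$. The
root is the empty word, and $|v|=\gen(v)-1$ is the length of $v$. Attach to the
words i.i.d.\ random sets $\zeta_v\subset\Al$. The tree $T$ contains the root, and
contains $va$ if and only if $v\in T$ and $a\in\zeta_v$. Taking for $\zeta_v$ a
random initial segment of $\{1,2,\dots\}$ gives the usual Galton--Watson tree,
with no bound on the offspring. Put $\rho_a=\P(a\in\zeta_o)$ and discard the
letters with $\rho_a=0$. We assume
\begin{equation}
\label{gwass}
|\Al|\ge2,\qquad \rho_b<1\text{ for some }b\in\Al,\qquad
\Lambda:=\sum_a\sqrt{\rho_a}<\infty .
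\end{equation}

The first two assumptions exclude paths and deterministic trees. The third is
necessary for the invariance principle if the words of length one have a common
positive weight. Indeed, \eqref{mean} then gives $\sum_a\rho_a<\infty$, so
$\Lambda=\infty$ implies $\sum_a\sigma_a=\infty$. Adding words of length one to $s$
shows that (c) fails.

\begin{thm}
\label{gw}
Assume \eqref{gwass}. Let $\phi(v)=\psi_{|v|}\Lambda^{-|v|}$ with $\psi_k>0$ and
$\E\phi(T)<\infty$. Then $W_n$ converges weakly in $C(\TT)$ if and only if
\begin{equation}
\label{series}
\sum_k\exp(-\eps/\psi_k^2)<\infty\quad\text{for every }\eps>0 .
\end{equation}
If $\Al$ is finite and $\psi_k=1$ for all $k$, then $\E\|W_n\|$ is of order
$\sqrt{\log\log n}$ as $n\to\infty$.
\end{thm}

\begin{proof}
Constants $K$ may depend on the law of $\zeta_o$. The function
$\theta(v)=\sqrt{p_v}\,\Lambda^{-|v|}$ is a flow. Its ray is infinite and has
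i.i.d.\ letters, the letter $a$ having probability $\theta(a)$.

\emph{Sufficiency.} By Minkowski's inequality the offspring number has second
moment at most $\Lambda^2$. Its mean $\mu=\sum_a\rho_a$ satisfies
$\max(\mu,\sqrt\mu)<\Lambda$, by \eqref{gwass}. The number $Z_l$ of words of
length $l$ in $T$ satisfies
\[
\E Z_l^2=\mu^{2l}+\Var(Z_1)\sum_{j=l-1}^{2l-2}\mu^j\le K(\tau\Lambda)^{2l}
\]
for some $\tau\in(0,1)$. Put $\bar\psi_k=\sup_{l\ge0}\tau^{l/2}\psi_{k+l}$. For a
finite set $D$ and $|v|=k$, the branching property gives
\begin{equation}
\label{sd}
\bigl\|(G\one_D)[v]\bigr\|_2\le\bigl\|\phi(T\cap V_v)\bigr\|_2
\le\sqrt{p_v}\sum_{l\ge0}\psi_{k+l}\Lambda^{-k-l}\|Z_l\|_2
\le K\theta(v)\bar\psi_k .
\end{equation}
If \eqref{series} holds, then $\psi$ is bounded. Moreover $\bar\psi$ also
satisfies \eqref{series}, because
\[
\sum_ke^{-\eps/\bar\psi_k^2}\le\sum_l\sum_ke^{-\eps\tau^{-l}/\psi_k^2}
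\le\sum_le^{-\eps(\tau^{-l}-1)/\|\psi\|_\infty^2}\sum_ke^{-\eps/\psi_k^2}.
\]
By \eqref{cut}, \eqref{up} and \eqref{sd}, for $\eta>0$ and finite trees
$s\subset s'$,
\[
\E N(G\one_{s'\setminus s})\le\eta
+\sum_kQ(v_k\notin s)\,\E\bigl(K\bar\psi_k|\gamma|-\eta\bigr)^+ .
\]
The expectations on the right are summable, and $Q(v_k\notin s)\to0$ for each $k$
as $s$ increases to $V$. Since $\eta$ is arbitrary, (c) holds.

\emph{Necessity.} Let $D$ be finite and $x=G\one_D$. Fix a ray whose first letter
is $b$. The Gaussian variables $x[v_k]/\theta(v_k)$ have the covariance of
$Y_k=\phi(T\cap D\cap V_{v_k})/\theta(v_k)$. Let $k\ge1$ be such that $v_k\in D$
and $v_{k+1}=v_kb$.

On the event $\{v_{k+1}\notin T\}$ all the $Y_l$ with $l>k$ vanish, so any affine
combination of them is constant. This event has two parts. On $\{v_k\notin T\}$,
of probability at least $1-\rho_b$, we have $Y_k=0$. On the other part, of
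probability $p_{v_k}(1-\rho_b)$, we have $Y_k\ge\psi_k/\sqrt{p_{v_k}}$. Any constant
differs from $Y_k$ by at least $\psi_k/(2\sqrt{p_{v_k}})$ on one of the two parts.
So the conditional variance of $x[v_k]/\theta(v_k)$ given the later terms is at
least $\kappa^2\psi_k^2$, where $\kappa=\frac12\sqrt{1-\rho_b}$. Conditioning
successively on the later terms gives
\[
\P\Bigl(\sup_k\frac{|x[v_k]|}{\theta(v_k)}\le\lambda\Bigr)
\le\prod_{k\ge1:\ v_k\in D,\ v_{k+1}=v_kb}\P(\kappa\psi_k|\gamma|\le\lambda).
\]
Suppose now that $1\le k_0\le k_1$ and
\begin{equation}
\label{low}
\theta(b)\sum_{k=k_0}^{k_1}\P(\kappa\psi_k|\gamma|>\lambda)\ge1,\qquad
Q\bigl(v_1=b,\ \{v_{k_0},\dots,v_{k_1}\}\not\subset D\bigr)\le\frac{\theta(b)}4 .
\end{equation}
Averaging over the independent letters of the ray and using \eqref{weak}, we get
\begin{equation}
\label{low2}
\E N(G\one_D)\ge\lambda\,\theta(b)\bigl(1-e^{-1}-\tfrac14\bigr)
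\ge\lambda\,\theta(b)/4 .
\end{equation}
If the series in \eqref{series} diverges for some $\eps$, then
$\sum_k\P(\kappa\psi_k|\gamma|>\lambda)=\infty$ for $\lambda=\kappa\sqrt\eps$. Given
a finite tree $s$, take $k_0$ beyond its height, then $k_1$ large, and then a large
finite tree $s'\supset s$. Conditions \eqref{low} hold for $D=s'\setminus s$, so
(c) fails.

\emph{The case $\psi\equiv1$.} Applying \eqref{rn} on finite trees and using
\eqref{sd} gives $r_n\le K\sup_A\sum_{v\in A}\theta(v)\le K$. By Theorem
\ref{lln}, it remains to estimate $\E N(G^{(n)})$.

Each letter $b$ multiplies $p_v$ by $\rho_b$. So the number $M$ of vertices of the
ray with $p_v\ge1/n$ satisfies $E_QM\le K\log n$ for $n\ge2$. The bound
\eqref{sd} extends to $G^{(n)}$ by a passage to the limit, and \eqref{up} gives
\[
\E N(G^{(n)})\le KE_Q\sqrt{\log(2M)}\le K\sqrt{\log\log n}
\]
for large $n$. Conversely, since $\Al$ is finite, there is $k_1$ of order $\log n$
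such that all words starting with $b$ and of length at most $k_1$ have
$n\sigma_v^2\ge1$. Then \eqref{low} holds for
$D=\{v:n\sigma_v^2\ge1,\ |v|\le k_1\}$, $k_0=1$ and some $\lambda$ of order
$\sqrt{\log\log n}$. Now use \eqref{low2} and $N(G\one_D)\le2N(G^{(n)})$.
\end{proof}

For $\phi(v)=z^{\gen(v)}$, the exact range of the invariance principle is therefore
$z<1/\Lambda$. If each of $m\ge2$ children is present with probability
$p\in(0,1)$, this reads $z<1/(m\sqrt p)$. At the boundary, $\psi_k=1/\log(k+2)$
satisfies \eqref{series}. It does not satisfy \eqref{l1}, since
$\sum_v\phi(v)\sigma_v=\sum_k\psi_kE_Q\sqrt{1-p_{v_k}}$ is finite only if
$\sum_k\psi_k<\infty$.

\paragraph{Random sets that are not trees}
Inequality \eqref{all} is not a property of the norm $N$ alone. Let $V$ consist of
the binary words of length less than $H$, and let $\phi(v)=\theta(v)=2^{-|v|}$.
Let the $T(v)$ be independent Bernoulli variables with mean $1/H$, so that $T$ is
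in general not a tree. The variance of $X[v]/\theta(v)$ is at most $2/H$, and
\eqref{up} gives $\E N(G)\le2\sqrt{\log(2H)/H}$.

On the other hand, $T(v)=1$ implies $X[v]/\theta(v)\ge|v|/H$. A given ray contains
such a vertex with $|v|>H/2$ with probability tending to $1-e^{-1/2}>1/3$. So
\eqref{weak} gives $\E N(X)\ge1/6$ for large $H$. The ratio $\E N(X)/\E N(G)$ is
unbounded, which also shows that the norms $N$ do not have a common cotype 2
constant.

\section{Statistical applications}
\label{s6}

Let $\nu_0$ be a law with finite expected weight and mean distances $g_0$. The test
of Balding et al (2009) rejects $\nu=\nu_0$ for large values of
$\sqrt n\,\|g_n-g_0\|$. To calibrate it, draw $n$ trees with replacement from the
sample, call $g_n^*$ their mean distances, and put $W_n^*=\sqrt n(g_n^*-g_n)$. For
$\alpha\in(0,1)$ let $q^*_{\alpha}$ be the $(1-\alpha)$-quantile of $\|W_n^*\|$ given
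the sample.

We use the following theorem of Gin\'e and Zinn (1990). If a centered random
element $Z$ of a separable Banach space satisfies the central limit theorem and
$\E\|Z\|^2<\infty$, then its bootstrapped normalized sums converge weakly to the same
limit, for almost every sequence of observations.

\begin{thm}
\label{boot}
Assume that $\nu$ satisfies the equivalent conditions of Theorem \ref{main}. Then,
almost surely, the conditional law of $W_n^*$ converges weakly to that of $W$.
Assume also that $\phi(v)\sigma_v>0$ for some $v$. Then
$\P(\sqrt n\,\|g_n-g_0\|>q_\alpha^*)$ tends to $\alpha$ if $\nu=\nu_0$, and to $1$ if
the marginals of $\nu$ and $\nu_0$ differ at a vertex of positive weight.
\end{thm}

\begin{proof}
We have $\|LX\|\le\phi(T)+\E\phi(T)$, which is square integrable by (b). So the
theorem just quoted applies to $Z=LX$.

Under the second assumption $W$ is not identically zero. The function
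$F(y)=\P(\|W\|\le y)$ then satisfies $F(0)=0$ and $0<F(y)<1$ for $y>0$, and it is
log-concave (Borell, 1974). Hence it is continuous and strictly increasing on
$[0,\infty)$. It follows that $q_\alpha^*\to F^{-1}(1-\alpha)$ a.s., which gives the
level. If the marginals differ as stated, then $\|g-g_0\|>0$ by Lemma \ref{norm},
and the statistic is at least $\sqrt n\,\|g-g_0\|-\|W_n\|$.
\end{proof}

\section{Final remarks}

Theorem \ref{main} shows that, for given weights, the validity of the invariance
principle depends on the law of $T$ only through the probabilities $\P(u,v\in T)$.
In general the condition is a statement about a Gaussian process. We have reduced it
to a numerical series only for Galton--Watson trees with weights depending on the
generation.

Balding et al (2009) suggested that stable limits might appear when the mean
offspring is infinite. Section \ref{s5} shows that the Gaussian limit can be lost
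earlier. If the probability of having at least $a$ children is $(a\log a)^{-2}$ for
large $a$, then the offspring has finite variance, but $\Lambda=\infty$. In such
cases Theorem \ref{lln} still gives the order of $\E\|W_n\|$, as long as the expected
weight is finite. We do not know whether there is a limit under another
normalization.

\end{document}
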